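# A short proof of asymptotic normality for the residual Hill estimator in a heavy-tailed location-scale model

Claude

*Autonomous unpublished manuscript*

**Abstract:** Ag Ahmad, Deme, Diop and Girard proved that, in a fixed-design location-scale model with heavy-tailed errors, the Hill estimator computed on kernel quantile residuals has the same Gaussian limit as for independent observations. We give a short proof under their regularity, second-order and rate conditions. The largest log-residuals are compared directly with exponential order statistics, so that neither a variance expansion nor an extreme-value limit theorem is needed. Like the original proof, ours uses that the error density is positive at the three quantiles defining location and scale. An example shows that this condition cannot be dropped.

**Keywords:** Hill estimator, residuals, location-scale model, conditional quantile, Rényi representation

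**MSC:** 62G05, 62G08, 62G32

## 1 Introduction

The tail-index of a response depending on a covariate can be estimated locally, by moving windows [7] or kernels [6], but only the extremes observed near the point of interest then contribute. If the covariate affects location and scale alone, all the extremes can be pooled after standardization. Ag Ahmad, Deme, Diop and Girard [1] standardize with kernel conditional quantiles and apply the Hill estimator [12] to the residuals. Their main result, [1, Theorem 3], is that the preliminary step leaves the limit distribution unchanged. Multidimensional covariates are treated in [2], and a general theory of residual-based extreme-value estimators is developed in [9].

The proof in [1], which is the simplest one we know, passes through a fixed-design Bochner lemma, bias and variance expansions, Bernstein's inequality and a lemma on the residual errors. It then imports two results: a perturbation theorem for order statistics [8, Proposition 1] and the asymptotic normality of the Hill estimator for independent data [10, Theorem 3.2.5].

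The aim of this note is to replace that chain by a single comparison. With probability tending to one, the largest log-residuals are uniformly close to a fixed affine function of the largest values of an exponential sample. On these values, Hill's statistic is exactly an average of independent exponential variables, and the ordinary central limit theorem concludes.

The ingredients have precedents. The use of a uniform bound on the fitted quantiles comes from [1]. Bracketing a sample quantile by Hoeffding's inequality is classical [16, Section 2.3.2]. Transferring bounds to order statistics by monotonicity appears in [9, 11, 14]. For independent data, the Hill estimator is analysed through an exponential or Pareto sample in [4, 5], and Lemma 1 below is a standard fact, close to [4, Proposition 3.1(iii)]. Our contribution is to combine them into a short and complete proof, together with the example in Proposition 1.

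Sections 2 and 3 recall the model and the estimator. Section 4 states the results, and the Appendix contains the proofs.

## 2 The location-scale model

The observations are

$$Y_i=a(x_i)+b(x_i)Z_i,\qquad x_i=i/n,\quad i=1,\dots,n, \tag{1}$$

where $a:[0,1]\to\mathbb R$ and $b:[0,1]\to(0,\infty)$ are unknown. The $Z_i$ are independent copies of a variable $Z$ whose survival function $\bar F_Z$ is regularly varying with index $-1/\gamma$, $\gamma>0$. Write

$$\bar F_Y(y\mid x)=\bar F_Z\Big(\frac{y-a(x)}{b(x)}\Big),\qquad q_Z(\alpha)=\inf\{z:\bar F_Z(z)\le\alpha\},\qquad U_Z(t)=q_Z(1/t).$$

To identify $a$ and $b$, three levels $0<\mu_3<\mu_2<\mu_1<1$ are fixed, and the quantiles $z_l:=q_Z(\mu_l)$ are required to satisfy

$$z_2=0,\qquad z_3-z_1=1. \tag{2}$$

## 3 Inference

The estimator of [1] is built in three stages. Let $K$ be a kernel, $h=h_n$ a bandwidth, $K_h=K(\cdot/h)/h$ and $x_0=0$.

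(i) Set

$$\hat{\bar F}_n(y\mid x)=\sum_{j=1}^n\mathbb 1_{\{Y_j>y\}}\int_{x_{j-1}}^{x_j}K_h(x-t)\,dt,\qquad \hat q_n(\alpha\mid x)=\inf\{y:\hat{\bar F}_n(y\mid x)\le\alpha\},$$

and then $\hat a_n=\hat q_n(\mu_2\mid\cdot)$ and $\hat b_n=\hat q_n(\mu_3\mid\cdot)-\hat q_n(\mu_1\mid\cdot)$.

(ii) For $i\in I_n=\{\lfloor nh\rfloor,\dots,n-\lfloor nh\rfloor\}$, form the residual

$$\hat Z_i=\frac{Y_i-\hat a_n(x_i)}{\hat b_n(x_i)}=\frac{Z_i-u_i}{v_i},\qquad\text{where}\quad u_i:=\frac{\hat a_n(x_i)-a(x_i)}{b(x_i)},\quad v_i:=\frac{\hat b_n(x_i)}{b(x_i)}. \tag{3}$$

Put $m=\operatorname{card}(I_n)$. All order statistics below are taken over $I_n$, in increasing order.

(iii) For an intermediate sequence of integers $k=k_n$, meaning that $k\to\infty$ and $k/n\to0$, let

$$\hat\gamma_n=\frac1k\sum_{i=0}^{k-1}\log\frac{\hat Z_{m-i,m}}{\hat Z_{m-k,m}}. \tag{4}$$

The estimator is given an arbitrary value when this expression is undefined.

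## 4 Main results

We work under four assumptions.

**(A.1)** Relations (1) and (2) hold, $a$ and $b$ are continuous, and $Z$ has a continuous density $f_Z$.

**(A.2)** For each compact set $C\subset\mathbb R$, there is $c_1$ such that $|\bar F_Y(y\mid s)-\bar F_Y(y\mid t)|\le c_1|s-t|$ for all $y\in C$ and $s,t\in[0,1]$.

**(A.3)** $K$ is a bounded probability density vanishing outside $[-1,1]$.

**(A.4)** There are $\rho<0$ and a function $A$ of constant sign, tending to zero, such that for all $\lambda>0$,

$$\lim_{t\to\infty}\frac1{A(t)}\left(\frac{U_Z(\lambda t)}{U_Z(t)}-\lambda^\gamma\right)=\lambda^\gamma\,\frac{\lambda^\rho-1}{\rho}.$$

These follow from the assumptions with the same labels in [1]. There, (A.2) is stated for the ratio of the two survival functions, which is stronger, and $K$ is also Lipschitz. Throughout,

$$r_n:=h+\sqrt{\frac{\log n}{nh}}.$$

**Theorem 1.** *Assume (A.1)–(A.4) and $f_Z(z_l)>0$ for $l=1,2,3$. Let $(k_n)$ be intermediate.*

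*(i) Suppose $r_n\to0$. There are a constant $c_2$ and random variables $G_n$, each the average of $k$ independent standard exponential variables, such that for all large $n$,*

$$\mathbb P\Big(|\hat\gamma_n-\gamma G_n|\le c_2\big(r_n+|A(n/k)|\big)\Big)\ge1-\frac{12}n-\frac2k.$$

*(ii) If $nh/(k\log n)\to\infty$, $nh^3/\log n\to0$ and $\sqrt kA(n/k)\to0$, then*

$$\sqrt k\,(\hat\gamma_n-\gamma)\xrightarrow{d}\mathcal N(0,\gamma^2).$$

Part (ii) is Theorem 3 of [1]. The uniform consistency of $\hat a_n$ and $\hat b_n$ [1, Theorem 2] is recovered along the way, in Proposition 2. Their pointwise asymptotic normality [1, Theorem 1] is not needed and is not treated here.

The positivity of $f_Z(z_l)$ is printed in Theorem 1 of [1] but left implicit in Theorems 2 and 3. The proofs of those two results rest on [1, Proposition 3], whose proof uses $1/f_Z(z_l)$ as a finite constant. The next statement shows that this is the correct reading. It plays no part in the proof of Theorem 1.

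**Proposition 1.** *There is a model satisfying (A.1)–(A.4), also in the stronger form of [1], with $f_Z(z_2)=0$, and there are sequences $(h_n)$, $(k_n)$ satisfying the conditions of Theorem 1(ii), for which $\sqrt k(\hat\gamma_n-\gamma)$ is not bounded in probability.*

## A Appendix: Proofs

Theorem 1 is proved in Paragraphs A.1–A.3, and Proposition 1 in Paragraph A.4. Besides Chebyshev's inequality and the central limit theorem, the proof of Theorem 1 uses three textbook facts.

- *Hoeffding's inequality* [13]. For independent variables $\xi_j\in[0,w_j]$ and $s>0$, $\mathbb P\big(|\sum_j(\xi_j-\mathbb E\xi_j)|\ge s\big)\le2\exp\big(-2s^2/\sum_jw_j^2\big)$.
- *Rényi's representation* [15]. For a standard exponential sample of size $m$, the variables $i(E_{m-i+1,m}-E_{m-i,m})$, $1\le i<m$, are independent and standard exponential.
- *Potter's bound* [3, Theorem 1.5.6]. If $|A|$ is regularly varying with index $\rho<0$, then $|A(\lambda t)|\le2\lambda^{\rho/2}|A(t)|$ for all large $t$ and all $\lambda\ge1$.

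### A.1 An auxiliary lemma

The first step rewrites the second-order condition as a uniform Pareto approximation.

**Lemma 1.** *Under (A.4), there is $c_0\in\mathbb R$ such that, as $t\to\infty$,*

$$\sup_{s\ge t/4}\big|\log U_Z(s)-c_0-\gamma\log s\big|=O(|A(t)|).$$

*Proof.* With $g(t)=\log U_Z(t)-\gamma\log t$, condition (A.4) reads

$$g(\lambda t)-g(t)=A(t)\Big(\frac{\lambda^\rho-1}\rho+o(1)\Big).$$

Splitting the increment $g(2\lambda t)-g(t)$ at $\lambda t$ gives $A(\lambda t)/A(t)\to\lambda^\rho$. Hence Potter's bound applies, and

$$\sum_{j\ge0}|g(2^{j+1}t)-g(2^jt)|=O(|A(t)|).$$

Thus $g(2^jt)$ has a limit $c_0$ as $j\to\infty$. This limit does not depend on $t$, since $g(\lambda2^jt)-g(2^jt)\to0$ for every $\lambda>0$. Therefore $g(t)-c_0=O(|A(t)|)$. Finally, $\sup_{s\ge t/4}|A(s)|\le2|A(t/4)|=O(|A(t)|)$. □

### A.2 A preliminary result

The fitted quantiles are controlled by evaluating $\hat{\bar F}_n(\cdot\mid x_i)$ at six deterministic points.

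**Proposition 2.** *Assume (A.1)–(A.3), $f_Z(z_l)>0$ for $l=1,2,3$, and $r_n\to0$. There is a constant $M$ such that, for all large $n$, with probability at least $1-12/n$,*

$$|u_i|\le Mr_n\quad\text{and}\quad|v_i-1|\le2Mr_n\qquad\text{for all }i\in I_n.$$

*Proof.* Let $\kappa=\sup K$ and $w_{ij}=\int_{x_{j-1}}^{x_j}K_h(x_i-t)\,dt$. For $i\in I_n$, the interval $[x_i-h,x_i+h]$ overshoots $[0,1]$ by at most $1/n$ on each side. Hence

$$0\le w_{ij}\le\frac\kappa{nh},\qquad1-\frac{2\kappa}{nh}\le\sum_jw_{ij}\le1,\qquad w_{ij}=0\ \text{ if }|x_j-x_i|>h+\frac1n. \tag{5}$$

For $z\in[z_1-1,z_3+1]$, put $y=a(x_i)+b(x_i)z$ and

$$S_i(z):=\hat{\bar F}_n(y\mid x_i)=\sum_jw_{ij}\mathbb 1_{\{Y_j>y\}}.$$

These points $y$ lie in a fixed compact set, and $\bar F_Y(y\mid x_i)=\bar F_Z(z)$. So (A.2) and (5) give

$$|\mathbb ES_i(z)-\bar F_Z(z)|\le c_1\Big(h+\frac1n\Big)+\frac{2\kappa}{nh}.$$

Apply Hoeffding's inequality with $\sum_jw_{ij}^2\le\kappa/(nh)$ and $s^2=\kappa\log n/(nh)$. For a constant $c$ not depending on $n$, $i$ or $z$, we obtain

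$$\mathbb P\big(|S_i(z)-\bar F_Z(z)|>cr_n\big)\le2/n^2. \tag{6}$$

Choose $M>c/\min_lf_Z(z_l)$. Since $\bar F_Z(z_l\pm Mr_n)=\mu_l\mp Mf_Z(z_l)r_n(1+o(1))$, inequality (6) shows that, for large $n$ and outside an event of probability at most $6n\cdot2/n^2$,

$$S_i(z_l+Mr_n)<\mu_l<S_i(z_l-Mr_n)\qquad\text{for all }i\in I_n,\ l=1,2,3.$$

As $S_i$ is nonincreasing, $(\hat q_n(\mu_l\mid x_i)-a(x_i))/b(x_i)$ is then within $Mr_n$ of $z_l$. The claim follows from (2). □

### A.3 Proof of the main result

**Proof of Theorem 1.** (i) The variables $E_j=-\log\bar F_Z(Z_j)$ are independent and standard exponential, and $Z_j=U_Z(e^{E_j})$ almost surely. The number of $j\in I_n$ with $e^{E_j}>m/(2k)$ is binomial with mean $2k$. By Chebyshev's inequality, it exceeds $k$ with probability at least $1-2/k$. As $m\sim n$, we then have

$$e^{E_{m-k,m}}\ge n/(4k)$$

for large $n$. We work on the intersection of this event with that of Proposition 2, and set $\delta=2Mr_n$.

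Fix $0\le i\le k$ and let $z=Z_{m-i,m}=U_Z(e^{E_{m-i,m}})$, so that $z\ge1$ for large $n$. At least $i+1$ indices $j\in I_n$ satisfy $Z_j\ge z$, and at least $m-i$ satisfy $Z_j\le z$. By (3),

$$\frac{z-\delta}{1+\delta}\le\hat Z_{m-i,m}\le\frac{z+\delta}{1-\delta}. \tag{7}$$

Take logarithms and apply Lemma 1 with $t=n/k$. This gives

$$\log\hat Z_{m-i,m}=c_0+\gamma E_{m-i,m}+O\big(r_n+|A(n/k)|\big),\qquad0\le i\le k,$$

where the implied constant is nonrandom and does not depend on $i$. Substituting in (4) cancels $c_0$ and leaves $\hat\gamma_n=\gamma G_n+O(r_n+|A(n/k)|)$, where

$$G_n=\frac1k\sum_{i=0}^{k-1}(E_{m-i,m}-E_{m-k,m})=\frac1k\sum_{i=1}^ki\,(E_{m-i+1,m}-E_{m-i,m}).$$

By Rényi's representation, the summands on the right are independent and standard exponential.

(ii) The rate conditions give

$$kr_n^2\le2\,\frac{k\log n}{nh}\Big(1+\frac{nh^3}{\log n}\Big)\to0.$$

By (i), $\sqrt k(\hat\gamma_n-\gamma)=\gamma\sqrt k(G_n-1)+o_{\mathbb P}(1)$, and the central limit theorem concludes. □

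### A.4 The role of the positivity condition

**Proof of Proposition 1.** Take $a=0$, $b=1$, the quartic kernel, $(\mu_1,\mu_2,\mu_3)=(3/4,1/2,1/4)$ and $\gamma=d=1/4$. Let $f_Z$ be continuous and vanish exactly on $[0,d]$, with $(z_1,z_2,z_3)=(-1/2,0,1/2)$ and $U_Z(t)=t^\gamma(1+1/t)$ for large $t$. Then (A.1)–(A.4) hold, in either form, with $\rho=-1$ and $A(t)=-1/t$.

The sequences $h=n^{-1/3}$ and $k=\lfloor n^{1/2}\rfloor$ satisfy the conditions of Theorem 1(ii). Put $\theta=U_Z(m/k)\sim n^{1/8}$, so that $r_n$ and $k^{-1/2}$ are both $o(1/\theta)$.

*Step 1: the fitted median is close to $0$ or $d$.* Set $d_i=d$ if $S_i(0)>1/2$, and $d_i=0$ otherwise. The $d_i$ depend only on the signs of the $Z_j$. Almost surely no observation falls in $[0,d]$, so $u_i\le0$ when $d_i=0$, and $u_i\ge d$ when $d_i=d$.

Inequality (6) does not use positivity. Applied at $-\eta$ and $d+\eta$, for any fixed $\eta\in(0,1)$, it shows that all the $u_i$ lie in $[-\eta,d+\eta]$ with probability tending to one. Hence $\max_{i\in I_n}|u_i-d_i|=o_{\mathbb P}(1)$. The proof of Proposition 2 remains valid for $l=1,3$, so $\max_{i\in I_n}|v_i-1|=O_{\mathbb P}(r_n)$.

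Let $W_i=Z_i-d_i$ and $T=W_{m-k,m}$, and let $J\subset I_n$ index the $k$ largest $W_i$. Since $|T-Z_{m-k,m}|\le d$ and $Z_{m-k,m}/\theta\to1$ in probability, $T/\theta\to1$ in probability. The counting argument behind (7), applied to $\hat Z_i=(W_i-(u_i-d_i))/v_i$, gives

$$\hat\gamma_n=\frac1k\sum_{i\in J}\log\frac{W_i}T+o_{\mathbb P}(1/\theta). \tag{8}$$

*Step 2: the shifts create a bias.* Given the signs, the $W_i$ are independent with continuous distributions. Condition also on $J$ and $T$, with $T>0$. The $Z_i$, $i\in J$, are then independent, and $Z_i$ is distributed as $Z$ given $Z>\tau_i:=T+d_i$. Thus the variables $E_i'=\log(\bar F_Z(\tau_i)/\bar F_Z(Z_i))$, $i\in J$, are independent and standard exponential. The form of $U_Z$ gives $\log(Z_i/\tau_i)=\gamma E_i'+O_{\mathbb P}(k/n)$ uniformly in $i\in J$, whence

$$\frac1k\sum_{i\in J}\log\frac{Z_i}{\tau_i}=\gamma+O_{\mathbb P}(k^{-1/2}). \tag{9}$$

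Moreover, for $i\in J$,

$$\log\frac{W_i}T-\log\frac{Z_i}{\tau_i}=\log\frac{1-d_i/Z_i}{1-d_i/\tau_i}\ge d_i\Big(\frac1{\tau_i}-\frac1{Z_i}\Big)\ge0.$$

Let $B$ count the $i\in I_n$ with $Z_i>2\theta$ and $d_i=d$. With probability tending to one, $T+d\le6\theta/5$. Each index counted by $B$ then belongs to $J$ and contributes at least $d/(3\theta)$ to the last display. By (8) and (9),

$$\hat\gamma_n-\gamma\ge\frac{dB}{3k\theta}+o_{\mathbb P}(1/\theta). \tag{10}$$

*Step 3: $B$ is of order $k$ with non-vanishing probability.* Given $Z_i>2\theta$, the variable $S_i(0)$ is a sum of independent terms of size $O(1/(nh))$, with mean $1/2+O(1/(nh))$. Its variance is of exact order $1/(nh)$, by (5) and the Cauchy–Schwarz inequality. Lindeberg's theorem gives $\mathbb P(d_i=d\mid Z_i>2\theta)\to1/2$ uniformly in $i\in I_n$.

Since $m\bar F_Z(2\theta)\sim k/16$, it follows that $\mathbb EB\sim k/32$. Also, $B$ is at most a binomial variable with mean $m\bar F_Z(2\theta)$, so $\mathbb EB^2\le(1+o(1))(k/16)^2$. The Paley–Zygmund inequality yields

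$$\mathbb P\big(B\ge\mathbb EB/2\big)\ge\frac{(\mathbb EB)^2}{4\,\mathbb EB^2}\ge\frac1{16}-o(1).$$

As $\sqrt k/\theta\to\infty$, inequality (10) shows that $\sqrt k(\hat\gamma_n-\gamma)$ is not bounded in probability. □

## References

[1] Ag Ahmad, A., E. H. Deme, A. Diop, and S. Girard (2019). Estimation of the tail-index in a conditional location-scale family of heavy-tailed distributions. *Depend. Model. 7*, 394–417.

[2] Ag Ahmad, A., E. H. Deme, A. Diop, S. Girard, and A. Usseglio-Carleve (2020). Estimation of extreme quantiles from heavy-tailed distributions in a location-dispersion regression model. *Electron. J. Stat. 14*(2), 4421–4456.

[3] Bingham, N. H., C. M. Goldie, and J. L. Teugels (1987). *Regular Variation.* Cambridge University Press.

[4] Bobbia, B., C. Dombry, and D. Varron (2019). The coupling method in extreme value theory. arXiv:1912.03155.

[5] Boucheron, S. and M. Thomas (2015). Tail index estimation, concentration and adaptivity. *Electron. J. Stat. 9*(2), 2751–2792.

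[6] Daouia, A., L. Gardes, S. Girard, and A. Lekina (2011). Kernel estimators of extreme level curves. *Test 20*(2), 311–333.

[7] Gardes, L. and S. Girard (2008). A moving window approach for nonparametric estimation of the conditional tail index. *J. Multivariate Anal. 99*(10), 2368–2388.

[8] Girard, S. and G. Stupfler (2019). Estimation of high-dimensional extreme conditional expectiles. Preprint hal-01942210.

[9] Girard, S., G. Stupfler, and A. Usseglio-Carleve (2021). Extreme conditional expectile estimation in heavy-tailed heteroscedastic regression models. *Ann. Statist. 49*(6), 3358–3382, with supplementary material.

[10] de Haan, L. and A. Ferreira (2006). *Extreme Value Theory: An Introduction.* Springer, New York.

[11] Heikkilä, M., Y. Dominicy, and P. Ilmonen (2015). On asymptotic properties of the separating Hill estimator. arXiv:1511.08627.

[12] Hill, B. M. (1975). A simple general approach to inference about the tail of a distribution. *Ann. Statist. 3*(5), 1163–1174.

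[13] Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc. 58*(301), 13–30.

[14] Pere, J., B. Avelin, V. Garino, P. Ilmonen, and L. Viitasaari (2024). On the impact of approximation errors on extreme quantile estimation with applications to functional data analysis. arXiv:2307.03581.

[15] Rényi, A. (1953). On the theory of order statistics. *Acta Math. Acad. Sci. Hungar. 4*, 191–231.

[16] Serfling, R. J. (1980). *Approximation Theorems of Mathematical Statistics.* Wiley, New York.
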